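# Delay Stability of Max-Weight Networks under Heavy-Tailed Traffic Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A queue is *delay stable* if its expected length remains bounded over time. Under Max-Weight scheduling, a queue with light-tailed arrivals can lose this property by competing with a queue whose arrivals are heavy-tailed. We prove that no algorithm can tell, in general, when this happens. We construct one single-hop network with 0/1 service vectors. One queue has a fixed arrival distribution with a finite mean and no higher moments, and all others have Bernoulli arrivals. Given rational arrival rates in the interior of the capacity region, it is undecidable whether a designated queue is delay stable. Undecidability also holds for a power law with any fixed tail exponent in $(0,1/2)$, when rational service vectors are part of the input and all but three queues have constant arrivals. For the robust delay stability of Sharifnassab and Tsitsiklis, our fixed network gives coNEXP-hardness, with the rates and the tail exponent written in binary. It also disproves their conjecture on special Lyapunov functions.

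## 1. Introduction

Call a queue *delay stable* if its expected length is bounded over time, and call traffic *heavy-tailed* if it has no finite moment of order above two. The Max-Weight policy stabilizes a switched network at all arrival rates in the interior of its capacity region [17], so ordinary stability can be certified by linear programming. Delay stability is more delicate, because a large burst at one queue can divert service from other queues for a long time.

Markakis, Modiano, and Tsitsiklis [10, 11] asked which light-tailed queues remain delay stable in the presence of such bursts. They gave a necessary condition based on fluid models and a sufficient condition based on Lyapunov functions. Sharifnassab and Tsitsiklis [13] showed that several bursts may have to cooperate, and characterized a *robust* form of delay stability through jumping fluid models. They also raised three further issues. A criterion for fully specified systems seemed out of reach, their own criterion seemed hard to test, and they conjectured that a certain class of Lyapunov functions is complete when the tail exponents are unknown. We address all three.

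### 1.1 Our Contributions

We show that delay stability of a fully specified system with i.i.d. arrivals is undecidable. This holds in one fixed network with 0/1 service vectors, in which only the rates of some Bernoulli arrivals vary and the single heavy-tailed input has tail exponent zero (Theorem 1). If that input follows a fixed power law instead, it is undecidable whether all moments of the designated queue are bounded.

For a fixed power law with tail exponent in $(0,1/2)$, delay stability itself is undecidable when the network is part of the input and constant arrivals are allowed (Theorem 2).

We then determine exactly when the designated queue of the fixed network is robustly delay stable (Theorem 3). It follows that the criterion of [13] cannot be tested in polynomial time on binary input, and that the Lyapunov conjecture of [13] is false.

### 1.2 Related Works on Undecidability

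Gamarnik proved undecidability of stability [5], and of stationary probabilities and large deviation rates [6], for constrained random walks. Gamarnik and Katz [7] proved undecidability of stability for multiclass networks with buffer priorities. Those reductions use transition or priority rules to implement a counter machine. Max-Weight offers less freedom: its fluid model is a convex gradient flow, so trajectories never move apart, and in our networks they all reach zero. We know of no earlier undecidability result for delay stability under Max-Weight.

Our encoding of the Post correspondence problem by matrices is due to Claus [2] and to Blondel and Canterini [1]. Rote [12] gives its history and treats fixed matrices with a variable initial vector. The new ingredient is a Max-Weight network that computes the matrix products correctly under *arbitrary* bursts and small noise.

### 1.3 Outline

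Section 2 describes the model and Section 3 states the results. Section 4 constructs the network, Section 5 analyzes its fluid dynamics, and Section 6 proves the theorems. Section 7 lists open problems. The lemmas are proved in Appendices A and B.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_j$ for a unit vector, and $\partial F$ for the subdifferential of a convex function. Statements about time derivatives hold almost everywhere. Positive constants $c$ and $C$ may change from line to line.

## 2. The model

### 2.1 Network model and the Max-Weight policy

A network has $\ell$ queues and a finite set $\mathcal S\subset\mathbb R_+^\ell$ of service vectors, closed under setting entries to zero. Let $\mathcal S(q)$ be the set of maximizers of $\mu^Tq$ over $\mu\in\mathcal S$. Starting from $Q(0)=0$,
$$Q(t+1)=[Q(t)-\mu(t)]^++A(t),\qquad \mu(t)\in\mathcal S(Q(t)).$$
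The arrivals $A_j(t)$ are nonnegative and independent. Ties are broken by any rule based on the past.

The capacity region is $\operatorname{conv}\mathcal S$. A positive vector $\lambda$ is in its interior if and only if
$$f(q):=\max_{\mu\in\mathcal S}(\mu-\lambda)^Tq>0\quad\text{for all nonzero }q\in\mathbb R_+^\ell. \tag{1}$$

### 2.2 Delay stability and robust delay stability

Queue $m$ is delay stable if $\sup_t\mathbb E[Q_m(t)]<\infty$. The *tail exponent* $\gamma_j$ is the supremum of those $\gamma$ for which all $A_j(t)$ are stochastically dominated by one variable with a finite moment of order $1+\gamma$.

Given nominal rates $\lambda$ and tail exponents $\boldsymbol\gamma$, queue $m$ is *robustly delay stable* (RDS) if, for some $\epsilon>0$, it is delay stable under all arrival processes with these exponents and with $\|\mathbb E[A(t)]-\lambda\|\le\epsilon$ for every $t$.

### 2.3 Jumping fluid models

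A *jumping fluid* (JF) trajectory starts from zero, is right-continuous, has finitely many upward jumps, and otherwise satisfies
$$\dot q(t)\in\lambda(t)-\operatorname{conv}\mathcal S(q(t)),$$
where $\lambda(\cdot)$ is nonnegative and piecewise constant. The jumps and rates determine a unique nonnegative trajectory [13]. The inequality
$$(q-q')^T(\mu-\mu')\ge0,\qquad \mu\in\operatorname{conv}\mathcal S(q),\quad \mu'\in\operatorname{conv}\mathcal S(q'), \tag{2}$$
makes the flow nonexpansive.

Only one queue, $h$, will be heavy-tailed. Let $\Gamma$ consist of the exponent vectors with $\gamma_h>0$ and $\gamma_j>1$ for $j\ne h$.

A *special $\epsilon$-Lyapunov function* is a nonnegative 1-Lipschitz function that vanishes at zero, is positive when $q_m>0$, and is nonincreasing in $q_h$. While positive, it must decrease at rate at least $\epsilon$ along fluid trajectories with rates $\lambda$.

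We use the following result only to prove Theorem 3.

**Theorem A** ([13, Sections 5 and 6]). *Consider the JF trajectories with $\|\lambda(t)-\lambda\|\le\epsilon$ that jump only at queue $h$.*

*(a) For $\boldsymbol\gamma\in\Gamma$, queue $m$ is RDS if and only if, for some $\epsilon>0$, all such trajectories with at most $1/\gamma_h$ jumps have $q_m\equiv0$.*

*(b) For $\epsilon>0$, a special $\epsilon$-Lyapunov function exists if and only if all such trajectories have $q_m\equiv0$.*

## 3. Main results

Fix a universal nondeterministic Turing machine with polynomial simulation overhead. An input string $I$ is *accepted* if this machine accepts it.

**Theorem 1.** *There are a network $\mathcal N$ with 0/1 service vectors, queues $h\ne m$, and a polynomial-time map from inputs $I$ to rational vectors $\lambda(I)$ in the interior of the capacity region, with $\lambda_h$ independent of $I$, such that the following holds. Let the arrivals be i.i.d. with mean $\lambda(I)$, integer-valued at queue $h$ and Bernoulli elsewhere.*

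*(a) If $I$ is not accepted, then every moment of $Q_m(t)$ is bounded in $t$, whatever the distribution of $A_h$.*

*(b) If $I$ is accepted and $\mathbb P(A_h>x)$ is regularly varying, then for some $c>0$, some integer $N$, and all large $T$,*
$$\mathbb P\big(Q_m(T)\ge cT\big)\ge c\,\big(T\,\mathbb P(A_h>T)\big)^N .$$

**Corollary 1.** *In this setting, with the rate vector as input:*

*(a) If $\mathbb P(A_h=n)$ is proportional to $(n\log n)^{-2}$ for $n\ge2$, then delay stability of queue $m$ is undecidable.*

*(b) If $\mathbb P(A_h>x)\sim cx^{-1-\gamma}$ for a fixed $\gamma>0$, then it is undecidable whether all moments of $Q_m(t)$ are bounded.*

Indeed, the lower bound in Theorem 1(b) is of order $(\log T)^{-2N}$ in the first case and $T^{-\gamma N}$ in the second.

**Theorem 2.** *Fix $\gamma\in(0,1/2)$ and an arrival distribution with mean one and tail asymptotic to $cx^{-1-\gamma}$. From $I$ one can compute a network with rational service vectors, a number of queues independent of $I$, and i.i.d. arrivals with rates in the interior of the capacity region. One queue has the given distribution, two receive $0$ or $2$ with equal probabilities, and the rest, including a queue $m$, have constant rational arrivals.*

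*If $I$ is not accepted, then $Q_m(t)$ is bounded by a constant. If $I$ is accepted, then $\mathbb E[Q_m(2T)]\ge c'T^{1/2-\gamma}$ for some $c'>0$ and all large $T$. Hence delay stability is undecidable for these systems.*

Section 4.1 associates with $I$ an instance of the Post correspondence problem. Let $L=L(I)$ be the length of its shortest solution. We have $L=\infty$ exactly when $I$ is not accepted.

**Theorem 3.** *Consider $\mathcal N$ with nominal rates $\lambda(I)$.*

*(a) For $\boldsymbol\gamma\in\Gamma$, queue $m$ is RDS if and only if $\gamma_h(L+2)>1$.*

*(b) For every $I$ and every $\epsilon>0$, there is no special $\epsilon$-Lyapunov function.*

*(c) Deciding whether queue $m$ is RDS, given $\lambda$ and $\gamma_h$ in binary, is coNEXP-hard. In particular, it cannot be done in polynomial time.*

The conjecture in [13, Section 6] states that a queue that is RDS for all $\boldsymbol\gamma\in\Gamma$ admits a special $\epsilon$-Lyapunov function for some $\epsilon>0$. Every input that is not accepted gives a counterexample.

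### 3.1 Some intuition

The network consists of a *clock* and a *memory*. A burst at queue $h$ sends the clock around a loop, selected by the size of the burst. Along the loop, memory queues are averaged and emptied in a fixed order. This multiplies a stored vector by a matrix, up to a positive factor. Queue $m$ grows when a linear functional of that vector is positive. Only a sign is tested, so the contraction of the dynamics does no harm.

Bursts can also interrupt an operation. To do so they must move the clock through a *trap*, which fills a penalty queue and disables the test. The penalty is emptied only by a program that restarts the computation.

Relative to the clock, the stored vector shrinks geometrically. Noise of relative size $\epsilon$ can therefore forge a positive answer, but only after order $\log(1/\epsilon)$ loops. This explains Theorem 3(b). It also explains Theorem 1(a): at scale $x$, a forgery requires violations of the law of large numbers at order $\log x$ different scales.

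### 3.2 Remarks

**Certificates.** The inputs that are not accepted do not form a recursively enumerable set. Thus no sound system of finite, algorithmically checkable certificates can cover all the delay stable instances in Corollary 1(a) or Theorem 2. By Theorem 3(a), the same is true of the property of being RDS for all $\boldsymbol\gamma\in\Gamma$.

**Scope.** The network $\mathcal N$ is very large, and the reductions use exact arrival rates. We do not claim that RDS is undecidable for a fixed positive $\gamma_h$.

## 4. Construction of the network

### 4.1 Words and matrices

We use the standard reduction from Turing machines to the modified Post correspondence problem [15, Section 5.2], which applies also to nondeterministic machines. It gives fixed pairs of strings $(P_i,P_i')$, $1\le i\le k$, and a starting pair $(P_0,P_0')$ computable from $I$ in polynomial time. A *solution* is a nonempty word $w=w_1\cdots w_n$ over $\{1,\dots,k\}$ such that
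$$P_0P_{w_1}\cdots P_{w_n}=P_0'P'_{w_1}\cdots P'_{w_n}.$$
A solution exists if and only if $I$ is accepted. In that case $L$ is bounded by a polynomial in the length of $I$ and the accepting time.

Read the two sides as integers $X_w,X_w'$, in a base in which every letter is a nonzero digit. Appending pair $i$ multiplies the vector $(1,X,X',X^2,XX',X'^2)$ by a nonnegative integer matrix $M_i$. Let $U$ be this vector for the starting pair, let $M_w=M_{w_n}\cdots M_{w_1}$, and let $v=(1,0,0,-2,4,-2)/5$. Then $\|v\|=1$ and
$$5\,v^TM_wU=1-2(X_w-X'_w)^2. \tag{3}$$
This equals $1$ for a solution and is at most $-1$ for every other nonempty word.

### 4.2 Programs

We use nonnegative *clock variables* $h,b,a,s$ and *memory variables* $y\in\mathbb R_+^{13}$, $z\in\mathbb R_+^6$, $p$, and $m$. Together they form a vector $x$. Six-dimensional vectors are padded with zeros when compared with $y$.

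An *instruction* is a convex piecewise linear function of the memory. It is executed by subgradient descent in the orthant. The instruction $y_i$ clears $y_i$, and $|y_i-y_j|$ replaces both variables by their average.

Keep $y_{13}=0$ as scratch space. We can halve a variable by averaging it with $y_{13}$ and then clearing $y_{13}$. For distinct $i,j\le12$, consider the following sequence:

1. Halve $y_i$.
2. Average $y_j$ with $y_{13}$, average $y_i$ with $y_{13}$, and clear $y_{13}$.
3. Halve $y_j$ once and the other ten variables twice.

It adds $y_j$ to $y_i$ and divides the whole vector by four. With such additions we can form $M_i(y_1,\dots,y_6)^T$ in $y_7,\dots,y_{12}$, clear $y_1,\dots,y_6$, add the result back, and clear $y_7,\dots,y_{12}$. This is *program $i$*, for $1\le i\le k$. On vectors supported on the first six coordinates it acts as $\kappa_iM_i$, for some $\kappa_i\in(0,1]$. Write $\kappa_w=\prod_j\kappa_{w_j}$.

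*Program $0$* consists of three instructions, in this order:
$$p,\qquad \sum_i y_i+\sum_i z_i,\qquad \sum_{i\le6}|y_i-z_i|.$$

Choose $J$ so that every program has fewer than $J$ instructions, and set
$$\Delta=\frac1{2J},\qquad B_i=15+4i\quad(0\le i\le k),\qquad H=B_k+2,$$
$$\rho=\frac1{100HJ},\qquad \eta=\rho^2,\qquad\sigma=\rho^4,\qquad\omega=\rho^5,\qquad\zeta=\rho^6 .$$
The input will enter only through $u=\omega U/\sum_iU_i$, which satisfies $\|u\|\le\omega$.

### 4.3 Gates

Write $\alpha=a/s$ and $\beta=b/s$. Conditions on these ratios stand for the corresponding homogeneous inequalities; for example, $\beta\le2$ means $b-2s\le0$. Define the *windows*
$$W_j=[\,8+(2j-2)\Delta,\ 8+(2j-1)\Delta\,],\qquad 1\le j\le J.$$

A *gate* has a function $g$ and a *box*, given by homogeneous inequalities $l_1\le0,\dots,l_n\le0$ of this kind. Its potential is
$$G=\max\{g,Kl_1,\dots,Kl_n\}.$$
We use the following gates, where $0\le i\le k$.

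| Gate | Function $g$ | Box |
|---|---|---|
| Instruction $j$ of program $i$ | that instruction | $\alpha\in W_j$, $\ B_i-2\le\beta\le B_i+2$ |
| Alarm | $2\omega(v^Ty-p-m)^+$ | $\alpha\in W_J$, $\ B_1-2\le\beta\le H$ |
| Erase | $\sum_j y_j+\sum_j z_j+p+m$ | $\beta\le2$ |
| Lower penalty | $20(3s-p)^+$ | $\beta\le4$ |
| Upper penalty | $20(3s-p)^+$ | $\beta\ge H-1$ |
| Wall penalty $i$ | $20(3s-p)^+$ | $6\le\alpha\le11$, $\ B_i-3\le\beta\le B_i-1$ |

Let $n_G$ be the number of gates, and take $K=300n_G/\rho$. Define
$$F=\tfrac12|h-b|+\eta(h+b)+\delta\big(\rho|a-b|+\sigma|s-b|\big)+\delta^2\Big(\omega m+\sum_{\text{gates}}G\Big).$$
Expanding the maxima gives $F(x)=\max_{\phi\in\Phi}\phi^Tx$, where $\Phi$ is a finite set of rational vectors with $\phi_h=\eta\pm\frac12$.

Assign the *mass* $\delta_j=1$ to $h$ and $b$, the mass $\delta$ to $a$ and $s$, and the mass $\delta^2$ to every memory variable. Choose a rational $\delta>0$ so small that, for each clock variable $j$, the terms of $F$ carrying a higher power of $\delta$ than $\delta_j$ contribute at most $\zeta/2$ in absolute value to $\phi_j/\delta_j$.

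### 4.4 Queues and service vectors

Represent $h$ by one queue, and each other variable $j$ by a group of $n_j=\delta_jD^2$ queues. Choose the integer $D$ so that every $n_j$ is an integer and
$$k_j(\phi)=n_j/2+D\phi_j\in\{1,\dots,n_j-1\}\qquad(\phi\in\Phi).$$
A *full schedule* of type $\phi$ serves any $k_j(\phi)$ queues of each group $j$, and serves queue $h$ exactly when $\phi_h=\eta+\frac12$. The service vectors of $\mathcal N$ are the indicator vectors of subsets of full schedules. Queue $m$ is any one queue in the group of the variable $m$. Nothing in $\mathcal N$ depends on $I$.

The vector $\lambda=\lambda(I)$ gives rate $\frac12-\eta$ to queue $h$, rate $\frac12+u_i/D$ to each queue in the group of $z_i$, and rate $\frac12$ to every other queue.

Fix $\epsilon_0>0$ with $D\epsilon_0\le\zeta/2$ and $2n_j\epsilon_0\le1$ for all $j$. For $0\le\epsilon\le\epsilon_0$, an *$\epsilon$-trajectory* is a JF trajectory of $\mathcal N$ such that:

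- all jumps occur at queue $h$;
- $\|\lambda(t)-\lambda\|\le\epsilon_0$;
- after deleting its $h$-component, $\lambda(t)-\lambda$ has norm at most $\epsilon$.

**Lemma 1.** *The vector $\lambda$ is in the interior of the capacity region. Along an $\epsilon$-trajectory, queues in the same group have equal lengths. Let $x_h=q_h$, and for $j\ne h$ let $x_j$ be $D$ times the common length in group $j$. Then*
$$\dot x_j=\bar u_j-\phi_j/\delta_j+r_j+e_j,\qquad \phi\in\partial F(x). \tag{4}$$
*Here $\bar u$ equals $u$ on the $z$-coordinates and zero elsewhere, $r_j\ge0$, $r_jx_j=0$, and $\|e\|\le\zeta/2$. The memory part of $e$ has norm at most $D\epsilon$.*

By the sum rule, each gate contributes to the memory velocity $-\theta$ times the memory part of a subgradient of $g$, for some $\theta\in[0,1]$. Call the gate *open* if $g$ exceeds every $Kl_i$; then $\theta=1$. Call it *closed* if $g$ is below some $Kl_i$; then $\theta=0$. Since $g\ge0$ on the orthant, a gate is open whenever its box inequalities are strict.

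## 5. Deterministic analysis of the dynamics

Throughout this section we consider an $\epsilon$-trajectory. The lemmas are proved in Appendix A.

### 5.1 The clock and the trap

**Lemma 2.** *We always have $h\ge b\ge a$, and the clock is zero until the first jump. Each of the relations $h=b$ and $h=a$ persists until the next jump. Moreover, $|\dot a|,|\dot b|\le1$, $|\dot s|\le2\sigma$, and:*

*(a) if $h>b$, then $\dot b\ge1/3$ and $\dot h-\dot b\le-1+2\zeta$;*

*(b) if $b>0$, then $-4\eta\le\dot h+\dot b\le-\eta$;*

*(c) if $b>s$, then $\dot s\ge\sigma/2$;*

*(d) if $h>a$, then $\rho/2\le\dot a-c\dot s\le2\rho$ for every $c\in[0,H]$.*

The *trap* is the closed set
$$\{\beta\le3\}\ \cup\ \{\beta\ge H-\tfrac12\}\ \cup\ \bigcup_{i=0}^k\big\{7\le\alpha\le10,\ |\beta-(B_i-2)|\le\tfrac12\big\}.$$
It contains every state with $s=0$. A time interval is *clean* if the trajectory avoids the trap throughout it. On a clean interval, $3s<b<Hs$ and $\sigma/2\le\dot s\le2\sigma$.

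**Lemma 3.** *We always have $\|(y,z)\|\le s$, $p\le4s$, and $m\le s$. When $s>0$, a gate is closed if one of its inequalities has $l_i\ge\Delta s/4$. In the trap, $p\ge3s$.*

Avoiding the trap requires a steady supply of jumps.

**Lemma 4.** *If $[t,t']$ is clean and $t'-t\ge16Hs(t)/\eta$, then the jumps in $(t,t']$ have total size at least $\eta(t'-t)/2$. In particular, $s$ at most doubles on a clean interval without jumps.*

### 5.2 Execution of the programs

A *pass* is a maximal subinterval of a clean interval on which $7\le\alpha\le10$ and $\beta\ge13$.

**Lemma 5.** *Consider a clean interval.*

*(a) During a pass, $\alpha$ increases, $s$ at most doubles, and $|\beta-B_i|<3/2$ for a single index $i$, called its type. An increase of $\alpha$ by $\Delta/2$ takes time at least $100$ times the largest value of $s$ in the pass. Unless cut short by an end of the interval, a pass runs from $\alpha=7$ to $\alpha=10$ and multiplies $s$ by at least $1+\sigma$.*

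*(b) In a pass of type $i$, each gate of program $i$, and the alarm gate if $i\ge1$, is open on one time interval and closed outside its closure. It is open while $\alpha$ is inside its window, and closed while $\alpha$ is at least $\Delta/4$ away. Apart from this, the instruction, alarm, and erase gates are closed.*

**Lemma 6.** *Consider a clean interval of length $\tau$ on which the alarm gate contributes nothing to the memory velocity. Suppose it contains a pass of type $0$ that starts with $\alpha\le8+3\Delta/2$, and that the following passes have types $w_1,\dots,w_n\ge1$. Once the instructions of the last pass have ended,*
$$\|y-\chi\,\kappa_wM_wu\|\le D\epsilon\tau$$
*for the rest of that pass, where $\chi$ is at least the infimum of $s$ on the interval.*

Call a state *ready* if $h=b=a=5s>0$.

**Lemma 7.** *One jump from the empty state leads to a ready state. From a ready state, a jump of size $2(B_i-5)s$ leads to another ready state. The interval between these two ready states is clean, keeps all penalty gates closed, and contains exactly one pass, of type $i$.*

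### 5.3 When queue $m$ can grow

Call a state *armed* if $s>0$, $v^Ty\ge p$, and $l_i\le\Delta s/4$ for every inequality of the alarm gate. By Lemma 3, the trajectory is never armed in the trap. When $s>0$ and the state is not armed, the alarm gate contributes nothing to the memory velocity.

**Proposition 1.** *There is a constant $C_1\ge1$, depending only on $I$, with the following property. If $m(t)>0$, then there are times $t_0<t_*\le t$ such that $(t_0,t_*]$ is clean, $s(t_0)>0$, and*
$$s(t_*)\ge m(t)+\omega(t-t_*)/2. \tag{5}$$
*Let $n$ be the number of jumps up to $t_*$, and let $R=s(t_*)/s(t_0)$. Then $R\le2^{n+1}$, and*
$$n\ge L+2\qquad\text{or}\qquad\epsilon\,(2R)^{C_1}\ge1. \tag{6}$$

*Proof.* Since $m\le s$, the times at which the state is armed or $m=0$ form a closed set. Let $t_*$ be the last such time up to $t$. After $t_*$ we have $\dot m\le-\omega/2$. Hence $m(t_*)>0$, the state at $t_*$ is armed, and (5) holds.

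Let $t_0$ be the last time before $t_*$ spent in the trap, and write $s_0=s(t_0)$. Lemma 4 gives $s(t_*)\le2^{n+1}s_0$, so $s_0>0$.

To prove (6), we may replace $t_*$ by the first armed time after $t_0$, since this increases neither $n$ nor $R$. The memory perturbation accumulated over $(t_0,t_*]$ is at most
$$E:=D\epsilon(t_*-t_0)\le2D\epsilon Rs_0/\sigma. \tag{7}$$

**Case 1.** *No pass of type $0$ in $(t_0,t_*]$ starts with $\alpha\le8+3\Delta/2$.* Then the instruction that clears $p$ stays closed, and Lemma 3 gives $p(t_*)\ge3s_0-E$.

A pass of type $0$ can occur only at the very beginning of the interval, and at its end $\|y\|\le s\le2s_0$. The other programs cannot increase $\|y\|$. Thus $\|y(t_*)\|\le2s_0+E$. Since the state at $t_*$ is armed, $E\ge s_0/2$. By (7), $\epsilon R\ge c$.

**Case 2.** *There is such a pass.* Only the first pass can start with $\alpha>7$, so the last pass of type $0$ also starts with $\alpha\le8+3\Delta/2$. Let $w$ list the types of the later passes. The time $t_*$ lies in a pass of nonzero type, after its instructions have ended. Hence $w$ is nonempty and Lemma 6 applies.

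Suppose that $w$ is not a solution. Then (3) and $v^Ty(t_*)\ge0$ give $E\ge c\kappa_ws_0$. Lemma 5 gives $(1+\sigma)^{|w|-1}\le R$, so $\kappa_w\ge cR^{-C}$. By (7), $\epsilon R^{C+1}\ge c$. Since $R\ge1$, this bound and that of Case 1 each imply the second alternative in (6), for a large enough $C_1$.

Suppose that $w$ is a solution. Between consecutive passes, $\alpha$ falls from $10$ to $7$, so Lemma 2(d) forces $h=a$ at some time. In the next pass $h>a$, so a jump has intervened. This accounts for $|w|$ jumps.

At least two more jumps occur by any given time in the pass of type $0$. With no jump we would have $h=a$. With just one jump, $\tau$ time units earlier, we would have had $h>a$ ever since. This would give $a\ge\rho\tau/2$ and $s\le2\sigma\tau$, contrary to $\alpha\le10$. Hence $n\ge|w|+2\ge L+2$. ∎

**Proposition 2.** *(a) If $L<\infty$, some JF trajectory with constant rates $\lambda$ and $L+2$ jumps at queue $h$ makes $q_m$ positive.*

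*(b) For every $I$ and every $\epsilon\in(0,\epsilon_0]$, some JF trajectory with $\|\lambda(t)-\lambda\|\le\epsilon$ and jumps only at queue $h$ makes $q_m$ positive.*

*Proof.* (a) Use one jump to reach a ready state. By Lemma 7, another $L+1$ jumps produce passes of types $0,w_1,\dots,w_L$, where $w$ is a shortest solution. The first pass clears $p$, and no penalty gate refills it.

Apply Lemma 6 successively to the prefixes of $w$, with $\epsilon=0$. For each proper prefix, $v^Ty<0$ when the alarm gate opens, so that gate has no effect. In the last pass it opens with $v^Ty>0=p$. If $m=0$ at that moment, then $\dot m=\omega$ immediately afterward.

(b) Reach a ready state, and produce one pass of type $0$ followed by $n$ passes of type $1$. If a solution is encountered, we finish as in (a). Otherwise, $\|y\|$ does not increase after the first pass, while $s$ grows geometrically with $n$.

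In the last pass, wait until $\alpha$ is $\Delta/4$ beyond $W_{J-1}$. For a time equal to the current value of $s$, raise the rates in the group of $y_1$ equally, by a vector of norm $\epsilon$. By Lemma 5, this ends before the alarm gate opens. It adds $c\epsilon s$ to $v^Ty$, with $c>0$ independent of $n$. For large $n$, the alarm gate therefore opens with $v^Ty>0=p$. ∎

## 6. Proofs of the theorems

### 6.1 Comparing stochastic and fluid trajectories

We need two comparison lemmas, proved in Appendix B. The first is a version, for general inputs, of the fluctuation bound in [14]. It is analogous to the Lipschitz property of polyhedral Skorokhod maps [3, 9], and its proof adapts the Lyapunov function method used for those maps.

**Lemma 8.** *For every network there is a constant $C$ with the following property. Let $Q$ be a sample path from any initial state. Let $q(t)=Y(t)-\int_0^t\tilde\mu(\tau)\,d\tau$ be nonnegative, with $\tilde\mu(\tau)\in\operatorname{conv}\mathcal S(q(\tau))$. Then, for integer $t$,*
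$$\|Q(t)-q(t)\|\le C\Big(1+\sup_{\tau\le t}\Big\|Q(0)+\sum_{n<\lfloor\tau\rfloor}A(n)-Y(\tau)\Big\|\Big).$$

In the setting of Theorem 1, let $A^+(t)=(A_h(t)-\Lambda)^+$, where the constant $\Lambda$ is so large that $\mathbb E[A^+]\le\min\{\epsilon_0/2,\eta/4\}$.

**Lemma 9.** *For $0<\epsilon\le\epsilon_0/2$ there is a random path $q$, which is an $\epsilon$-trajectory on every bounded interval, whose jumps are $A^+(t)$ at the times $t+1$, and such that*
$$\mathbb P\big(\|Q(t)-q(t)\|>x\big)\le C\epsilon^{-2}e^{-c\epsilon x}.$$
*The constants do not depend on $t$, $x$, or $\epsilon$.*

### 6.2 Proof of Theorem 1(a)

Let $\pi_i$ be the probability that a sum of $2^i$ independent copies of $A^+$ is at least $\eta2^{i-1}$. Truncation and Chebyshev's inequality give
$$\pi_i\le2^i\,\mathbb P(A^+>2^i)+16\eta^{-2}2^{-i}\,\mathbb E\big[(A^+)^2;\,A^+\le2^i\big].$$
Summing the geometric series inside the expectations shows that $\sum_i\pi_i\le C\,\mathbb E[A^+]<\infty$. This is a dyadic form of a classical fact [16].

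Fix $t$ and a large $x$, and apply Lemma 9 with $\epsilon=x^{-1/2}$. It suffices to show that $\mathbb P(q_m(t)>x/2)$ decays faster than every power of $x$, uniformly in $t$.

On this event, Proposition 1 applies with $L=\infty$. It gives $R\ge2^n$, where
$$n=\lfloor(\log_2x)/(2C_1)\rfloor-1 .$$
Let $j=\lfloor\log_2s(t_*)\rfloor$. From (5) and $\sigma/2\le\dot s\le2\sigma$ we obtain
$$j\ge\log_2x-2,\qquad t-t_0\le C2^j,\qquad t_*-t_0\ge2^j .$$
Round $t_0$ up to a multiple $t_1$ of $2^{j-n}$. For each $j$ there are at most $C2^n$ possible values of $t_1$.

Choose a positive integer $i_0$ with $3\cdot2^{-i_0}+2\sigma\le\eta/(16H)$. For $j-n+i_0\le i\le j-2$, the interval $[t_1+2^i,t_1+2^{i+1}]$ lies in $(t_0,t_*]$. At its left end,
$$s\le2^{j+1-n}+2\sigma(2^{j-n}+2^i)\le\eta2^i/(16H).$$
By Lemma 4, the jumps in $(t_1+2^i,t_1+2^{i+1}]$ have total size at least $\eta2^{i-1}$.

For fixed $j$ and $t_1$, these $n-i_0-1$ events are independent. A union bound gives
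$$\mathbb P(q_m(t)>x/2)\le C2^n\,\bar\pi^{\,n-i_0-2}\sum_{j\ge2}\pi_{j-2},\qquad \bar\pi=\sup\{\pi_i:\ i\ge\tfrac12\log_2x-2\}.$$
As $x\to\infty$, we have $\bar\pi\to0$, while $n$ is of order $\log x$. The bound therefore decays faster than every power of $x$. ∎

### 6.3 Proof of Theorem 1(b)

Let $N=L+2$. Shift and scale the trajectory of Proposition 2(a) so that its jumps, of sizes $\xi_i$, occur at times $0<\tau_1<\dots<\tau_N<1$, and $q_m(1)>0$. Fix a small $\theta>0$.

For integers $t_i\in[\tau_iT,(\tau_i+\theta)T]$, consider the event that:

1. $A_h(t_i)\in(\xi_iT,(\xi_i+\theta)T]$ for every $i$;
2. after these $N$ variables are replaced by $\lambda_h$, all partial sums of $A(t)-\lambda$ up to time $T$ have norm at most $\theta T$.

The two conditions are independent. By the law of large numbers, the second has probability at least $1/2$ for large $T$, uniformly in the $t_i$. The index of regular variation is at most $-1$, since the mean is finite. Hence the first has probability at least $c\,\mathbb P(A_h>T)^N$.

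On this event, all other arrivals to queue $h$ before time $T$ are at most $2\theta T+1$. Thus, for small $\theta$, the events corresponding to different tuples $(t_i)$ are disjoint.

By Lemma 8, on each event $Q(T)$ is within $C(1+\theta T)$ of the trajectory with rates $\lambda$ and jumps $\xi_iT$ at the times $t_i+1$. The flow is nonexpansive and has bounded speed, so moving these jumps to the times $\tau_iT$ changes the final state by at most $C(1+\theta T)$. Therefore
$$\|Q(T)-Tq(1)\|\le C(1+\theta T),$$
with $C$ independent of $\theta$. For small $\theta$ and large $T$, this gives $Q_m(T)\ge Tq_m(1)/2$. Summing over at least $(\theta T/2)^N$ tuples completes the proof. ∎

### 6.4 Proof of Theorem 2

The idea is to let one burst create a long critically loaded period, during which diffusive fluctuations drive the whole computation.

Give the queues of $\mathcal N$ the constant arrivals $\lambda=\lambda(I)$, and continue to write $Q$ for their lengths. Add three queues, labeled $0$, $-$, and $+$. Queue $0$ has the given heavy-tailed distribution. The other two receive $0$ or $2$ with equal probabilities.

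Use the following service vectors, for all $\mu\in\mathcal S$, together with the vectors obtained by setting entries to zero. The last column shows the best weight in each row, minus the inner product of the arrival rates with the state. The function $f$ is defined in (1).

| Mode | $\mathcal N$ | $0$ | $-$ | $+$ | Net weight |
|---|---|---|---|---|---|
| Pause | $\lambda$ | $2$ | $1$ | $1$ | $Q_0$ |
| Run | $\mu$ | $2$ | $0$ | $1$ | $Q_0+f(Q)-Q_-$ |
| Push | $\lambda-\lambda_h\mathbf e_h$ | $2$ | $1$ | $2$ | $Q_0+Q_+-\lambda_hQ_h$ |
| Drain | $\mu$ | $3/2$ | $2$ | $2$ | $Q_0/2+f(Q)+Q_-+Q_+$ |

The last net weight is positive at every nonzero state. Thus the rates lie in the interior of the capacity region.

**Suppose that $I$ is not accepted.** A maximizing service vector differs from a listed maximizer only at empty queues, so it has the same effect. A run or drain slot acts on $Q$ as a Max-Weight step of $\mathcal N$, and so does slot zero. From time one onward, $Q\ge\lambda$ componentwise. A pause therefore leaves $Q$ unchanged, and a push adds $\lambda_h\mathbf e_h$.

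Fix a time horizon. Delete the pause and push slots after slot zero, crediting each push to the last preceding slot that remains. We obtain a sample path of $\mathcal N$ whose arrivals are $\lambda$ plus nonnegative multiples of $\mathbf e_h$. Consider the JF trajectory with rates $\lambda$ and with these extra arrivals as its jumps. Proposition 1, with $\epsilon=0$ and $L=\infty$, gives $q_m\equiv0$. Lemma 8 then gives $Q_m\le C(1+\|\lambda\|)$.

**Suppose that $I$ is accepted.** Fill in the jumps of the trajectory in Proposition 2(a) by line segments, and reparametrize it. This gives a Lipschitz path $\hat q$ on $[0,2]$, constant on $[1,2]$, with $\hat q(0)=0$, $\hat q_m(1)>0$, and
$$\hat q'=\theta_1(\lambda-\tilde\mu)+\theta_2\lambda_h\mathbf e_h,\qquad\tilde\mu\in\operatorname{conv}\mathcal S(\hat q).$$
The functions $\theta_1,\theta_2$ are bounded and nonnegative.

Consider the *reduced network*, obtained by deleting queue $0$ and the drain mode. Define
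$$q(t)=\sqrt T\,\hat q(t/T),\qquad q_-=f(q),\qquad q_+=\lambda_hq_h .$$
All three modes tie along this path. For large $T$, use run and push with the fractions $\theta_1/\sqrt T$ and $\theta_2/\sqrt T$, and pause otherwise. The path then has the form required by Lemma 8. Its cumulative input to $\mathcal N$ is $\lambda t$, and its other inputs are $Y_\pm(t)=t+\sqrt T\,\psi_\pm(t/T)$, where
$$\psi_-(\tau)=f(\hat q(\tau))-\int_0^\tau\theta_1,\qquad \psi_+(\tau)=\lambda_h\hat q_h(\tau)+\int_0^\tau\theta_2 .$$

These functions are continuous, vanish at zero, and do not depend on $T$. Fix $\theta>0$. By Donsker's theorem and the full support of Wiener measure [4], the cumulative arrivals to queues $\pm$ over $2T$ slots stay within $\theta\sqrt T$ of $Y_\pm$ with probability bounded away from zero for large $T$.

Next let $\bar Q$ be the full state and $Z$ its increment. We have
$$\|\bar Q+Z\|-\|\bar Q\|\le\frac{\bar Q^TZ}{\|\bar Q\|}+\min\Big\{2\|Z\|,\frac{\|Z\|^2}{\|\bar Q\|}\Big\}.$$
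The rates are interior and the arrivals have finite means. By dominated convergence, the drift of $\|\bar Q\|$ is at most $-c$ outside some ball, and it is bounded inside. Summing the drifts shows that the expected number of times $t_1<T$ at which $\bar Q(t_1)$ is in this ball is at least $cT$.

For each $t_1<T$, consider the event that $\bar Q(t_1)$ is in the ball, $A_0(t_1)>C_2T$, and the subsequent arrivals to queues $\pm$ follow $Y_\pm$ as above. All other arrivals, and all services, are bounded. For a large constant $C_2$, queue $0$ therefore keeps the state outside the ball and excludes the drain mode throughout $(t_1,2T]$. In particular, these events are disjoint, and their total probability is at least $cT\cdot T^{-1-\gamma}$.

On each event, apply Lemma 8 to the reduced network from time $t_1+1$ to time $2T$. The elapsed time lies in $[T,2T]$, so
$$Q_m(2T)\ge\sqrt T\,\hat q_m(1)-C(1+\theta\sqrt T).$$
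Taking $\theta$ small yields $\mathbb E[Q_m(2T)]\ge cT^{1/2-\gamma}$. ∎

### 6.5 Proof of Theorem 3

(a) If $\gamma_h(L+2)\le1$, Proposition 2(a) and Theorem A(a) show that queue $m$ is not RDS. Otherwise, $n=\lfloor1/\gamma_h\rfloor<L+2$. Choose $\epsilon\in(0,\epsilon_0]$ with $\epsilon2^{(n+2)C_1}<1$. By Proposition 1, no $\epsilon$-trajectory with at most $n$ jumps makes $q_m$ positive. Theorem A(a) shows that queue $m$ is RDS.

(b) Combine Proposition 2(b) with Theorem A(b).

(c) Fix a language in NEXP. From a string of length $n$ we can compute, in polynomial time, an input $I$ that is accepted exactly when the string is in the language, and in that case is accepted in exponential time. By Section 4.1, there is a polynomial $P$ such that $L\le2^{P(n)}$ for members, while $L=\infty$ for nonmembers.

Take $\gamma_h=1/(2^{P(n)}+2)$ and all other exponents infinite. By (a), queue $m$ is RDS exactly for nonmembers. Finally, coNEXP contains EXP, which strictly contains P by the time hierarchy theorem. ∎

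## 7. Discussion

### 7.1 Framing and results

The robust formulation in [13] was introduced to avoid indeterminacy at critical parameters. Our results show that the obstacle for fully specified systems is fundamental: no general criterion for their delay stability can be computable. The robust criterion has an unconditional complexity lower bound of its own.

The failure of the Lyapunov conjecture has a concrete cause. A queue may withstand any prescribed number of bursts, although the rate perturbation that it tolerates tends to zero as that number grows.

### 7.2 Open problems

(a) Our schedules form a general set system. Does undecidability persist when they are the independent sets of a conflict graph?

(b) Is delay stability undecidable for a fixed positive tail exponent when all light-tailed arrivals are nondegenerate Bernoulli variables?

(c) Is the coNEXP lower bound for RDS tight?

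## Appendix A. Proofs of lemmas for the deterministic analysis

We repeatedly use the fact that a Lipschitz function has zero derivative almost everywhere on its zero set. In particular, at almost every time, each coordinate in (4) has $\dot x_j=0$ or $r_j=0$.

### A.1 Proof of Lemma 1

If lengths are equal within groups, a full schedule $\mu$ of type $\phi$ satisfies
$$(\mu-\lambda)^Tq=\phi^Tx-\delta^2u^Tz. \tag{8}$$
Every gate potential is at least its function $g$. Hence the maximum of (8) is at least
$$\eta(h+b)+\delta\rho|a-b|+\delta\sigma|s-b|+\delta^2\Big(\sum_iy_i+(1-\omega)\sum_iz_i+p+m\Big),$$
which is positive for nonzero $x\ge0$. For general $q$, averaging within groups preserves $\lambda^Tq$ and cannot increase the maximum weight. This proves (1).

A maximizing service vector comes from a maximizing full schedule by omitting only empty queues. The full schedule serves $k_j(\phi)$ longest queues of group $j$. Let $d$ be the vector of deviations from the mean length in this group. Omitting empty queues cannot decrease $d^T\mu$.

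The sum of the $i$ largest entries of $d$ is concave in $i$. Since $1\le k_j(\phi)\le n_j-1$ and the entries sum to zero,
$$d^T\mu\ge\min\{\max_id_i,-\min_id_i\}\ge\|d\|/(2n_j).$$
Thus the derivative of $\|d\|^2/2$ is at most $(\epsilon_0-1/(2n_j))\|d\|\le0$, and $d$ stays zero.

By (8), the maximizing types belong to $\partial F(x)$. Averaging the fluid equation over each group and using $D^2/n_j=1/\delta_j$ gives (4). For queue $h$, the full service minus $\lambda_h$ equals $\phi_h$. The omitted service gives $r$, and the rate perturbation gives $e$. ∎

### A.2 Proof of Lemma 2

Let $\operatorname{sgn}(0)$ denote any value in $[-1,1]$. Up to an error of at most $\zeta$ in each equation, (4) reads
$$\dot h=-\xi/2-\eta+r_h,\qquad \dot b=\xi/2-\eta+r_b,\qquad \xi=\operatorname{sgn}(h-b),$$
$$\dot a=\rho\operatorname{sgn}(b-a)+r_a,\qquad \dot s=\sigma\operatorname{sgn}(b-s)+r_s .$$
The speed bounds, (a), and (c) follow at once. Between jumps, $|h-b|$ decreases whenever it is positive. Since jumps only raise $h$, we have $h\ge b$, and equality persists between jumps. Part (b) follows.

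On $\{h=b\}$ we have $2\dot b=\dot h+\dot b\ge-2\eta-2\zeta$. Together with (a), this gives $\dot b\ge-\eta-\zeta$ always. If $a>b$, then $\dot a\le-\rho+\zeta<\dot b$. Hence $a\le b$. If $h=b>a$, then $\dot b<0<\dot a$, so $h=a$ also persists.

Before the first jump, $h=b$ and (b) force $h=b=a=0$. Also $s=0$, because $\dot s<0$ whenever $s>b$.

Finally, $\{h>b=a\}$ is a null set, since $\dot b\ge1/3$ and $\dot a\le2\rho$ there. When $b>a$, we have $\dot a>0$, and hence $|\dot a-\rho|\le\zeta$. Since $2H\sigma+\zeta\le\rho/2$, this proves (d). ∎

### A.3 Proof of Lemma 3

Let $\theta$ be the coefficient of the erase gate. Every gate other than the alarm contributes a velocity whose $(y,z)$-part has nonpositive inner product with $(y,z)$. Hence, wherever $\|(y,z)\|>0$, its derivative is at most $4\omega-\theta$. The same bound holds for $\dot m$ when $m>0$, and for $\dot p$ when $p>4s$.

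Suppose that one of $\|(y,z)\|-s$, $m-s$, and $p-4s$ is positive. If $b>s$, it decreases because $\dot s\ge\sigma/2>4\omega$. If $b\le s$, the erase gate is open, and it decreases because $4\omega-1+8\sigma<0$. This proves the three bounds. They imply $0\le g\le60s$ for every gate. Since $K\Delta/4>60$, the second assertion follows.

Now suppose that the state at time $t$ is in the trap and $s_0=s(t)>0$. Every inequality of some penalty box then has slack at least $s_0/2$. By the speed bounds, $s$ was positive and this gate was open throughout $[t-s_0/4,t]$.

Only two gates can lower $p$, each at rate at most one. Thus $3s-p$ decreases at rate at least $17$ on that interval whenever it is positive. Its initial value is below $4s_0$, so $p(t)\ge3s(t)$. The case $s(t)=0$ is trivial. ∎

### A.4 Proof of Lemma 4

Write $s_0=s(t)$. While $h>b$, the quantity $b-Hs$ increases at rate greater than $1/4$. It starts above $-Hs_0$ and must stay negative. Hence $h=b$ at some time in $[t,t+4Hs_0]$. At that time $s\le2s_0$ and $h+b\le4Hs_0$.

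Between jumps, $h+b$ falls at rate at least $\eta$. It remains nonnegative, so the jumps have total size at least
$$\eta(t'-t-4Hs_0)-4Hs_0\ge\eta(t'-t)/2 .$$
On a clean interval without jumps, $s$ therefore grows by a factor of at most $1+32H\sigma/\eta\le2$. ∎

### A.5 Proof of Lemma 5

In a pass, $b>a$, so Lemma 2(d) shows that $\alpha$ increases. Continuity and avoidance of the trap confine $\beta$ to one interval $(B_i-\frac32,B_i+\frac32)$. They also show that, within a clean interval, a pass can be entered only at $\alpha=7$ and left only at $\alpha=10$.

Let $s_0$ be the value of $s$ at the start of the pass. Applying Lemma 2(d) to $a-10s$ bounds its duration by $6s_0/\rho$. Thus $s\le2s_0$ throughout. The upper bound in Lemma 2(d) shows that increasing $\alpha$ by $\Delta/2$ takes time at least
$$\Delta s_0/(4\rho)=12.5Hs_0\ge200s_0 .$$
Since $\dot s\ge\sigma/2$, part (a) follows.

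In a pass of type $i$, the $\beta$-inequalities of the gates named in (b) are strict. The memory speed is at most $20n_G+1$, and the functions $g$ of these gates are 5-Lipschitz. Hence $|\dot g|\le105n_G<K\rho/2$.

For a window $[c_1,c_2]$, it follows that $g-K(c_1s-a)$ is strictly increasing and $g-K(a-c_2s)$ is strictly decreasing. The gate therefore opens at most once and closes at most once. The remaining assertions follow from Lemma 3 and the positions of the boxes. ∎

### A.6 Proof of Lemma 6

Start at the time when the second instruction of the pass of type $0$ opens. Let $(\tilde y,\tilde z)$ have the same initial value as $(y,z)$. Let it execute the same instructions at the same times, with drift $u$ in $\tilde z$ and without the error $e$. Monotonicity of subdifferentials, together with $r_j\ge0$ and $r_jx_j=0$, gives
$$\|(y,z)-(\tilde y,\tilde z)\|\le D\epsilon\tau .$$

The norm of $(\tilde y,\tilde z)$ grows at rate at most $\omega\le\dot s$, so it stays at most $s$. Each instruction drives the relevant coordinates or differences to zero at rate at least $1-\omega$, and then keeps them there. By Lemma 5, it finishes before its gate closes.

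Let $t_2$ and $t_3$ be the closing times of the second and third instructions of program $0$. At time $t_2$ we have $(\tilde y,\tilde z)=0$. Until $t_3$ we have $\tilde y_i+\tilde z_i=(t-t_2)u_i$ for $i\le6$, and the other coordinates of $\tilde y$ stay zero. The third instruction equalizes each pair. Hence $\tilde y(t_3)=\chi u$, where $\chi=(t_3-t_2)/2\ge s(t_2)$.

The later programs do not involve $\tilde z$, and they multiply $\tilde y$ by $\kappa_wM_w$. ∎

### A.7 Proof of Lemma 7

After a first jump at time zero, $a\ge\rho t/2$ and $s\le2\sigma t$ as long as $h>a$. In particular $b>s$, so $s$ becomes positive. Since $a$ increases at rate at least $\rho/2$ and $h+b$ decreases, we reach $h=b=a$, with $\alpha>5$. Then $b$ falls and $s$ rises until the state is ready.

Now start from a ready state with $s=s_0$ and apply the stated jump. Immediately afterward, $(h+b)/2=B_is_0$. By Lemma 2(a), $h=b$ is reached within time $2Hs_0$. During this time $a$ grows by at most $4H\rho s_0$, so $\alpha<5.1$.

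By Lemma 2(d), $h=a$ is reached within time $2Hs_0/\rho$. Up to then, $\alpha$ increases, $(h+b)/2$ falls by at most $4H\rho s_0$, and $s$ increases by at most $4H\rho^3s_0$. Between the times when $h=b$ and $h=a$ are reached, we thus have $B_i-\frac14\le\beta\le B_i$. Afterward $\alpha=\beta$ decreases to $5$.

Throughout, $5\le\beta\le B_k$, and at least one of the following holds:
$$\alpha<5.1,\qquad|\beta-B_i|\le\tfrac14,\qquad\alpha=\beta .$$
Such a state violates some inequality of each penalty box by at least $s/2$. It is therefore outside the trap, and all penalty gates are closed. The only pass occurs while $\alpha$ increases from $7$ to $10$, and it has type $i$. ∎

## Appendix B. Proofs of the comparison lemmas

### B.1 Proof of Lemma 8

Let $B$ denote the expression in parentheses in the lemma. Let $\mu^a(n)=\min\{\mu(n),Q(n)\}$ be the actual service, and set
$$Z(\tau)=\int_0^\tau\big(\tilde\mu(\tau')-\mu^a(\lfloor\tau'\rfloor)\big)\,d\tau' .$$
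Then $\|Q(\lfloor\tau\rfloor)-q(\tau)-Z(\tau)\|\le CB$ for $\tau\le t$.

The vector $\mu^a(n)$ is a convex combination of vectors obtained from $\mu(n)$ by zeroing coordinates with $Q_j(n)<\mu_j(n)$. Their weights are within a constant of the maximum. Thus $-\dot Z$ is a convex combination of vectors $d\in\mathcal S-\mathcal S$ with $d^T(Q-q)\ge-C$, and hence with $d^TZ\ge-CB$. Dividing $Z$ by $CB$, we may assume that $-\dot Z$ is a nonnegative combination of such vectors with $d^TZ\ge-1$. It remains to bound $\|Z\|$ by a constant.

Let $\mathcal V$ be the finite family of intersections of the hyperplanes $d^\perp$, for nonzero $d\in\mathcal S-\mathcal S$, including the whole space. Write $P_V$ for the orthogonal projection onto $V$. For constants $0=c_0<c_1<\dots<c_\ell$, define
$$\Psi(Z)=\max_{V\in\mathcal V}\big(\|P_VZ\|^2+c_{\operatorname{codim}V}\big).$$

Suppose that $V$ attains the maximum and has codimension $j$. Comparison with the whole space gives $\|Z-P_VZ\|^2\le c_j$. Therefore $d^TZ\ge-1$ implies
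$$d^TP_VZ\ge-1-\|d\|\sqrt{c_j}.$$
If $P_Vd\ne0$, comparison with $V\cap d^\perp$ gives
$$(d^TP_VZ)^2\ge\|P_Vd\|^2(c_{j+1}-c_j).$$
There are finitely many pairs $(V,d)$. We can therefore choose each $c_{j+1}$ so large that these two inequalities force $d^TP_VZ\ge0$. The same conclusion is trivial when $P_Vd=0$.

It follows that $(P_VZ)^T\dot Z\le0$ for every maximizing $V$, so $\Psi(Z(\tau))$ is nonincreasing. Hence $\|Z\|^2\le\Psi(Z)\le\Psi(0)\le c_\ell$. ∎

### B.2 Proof of Lemma 9

Define $q$ recursively, and let $d(t)=Q(t)-q(t)$ at integer times. On $[t,t+1)$ use the rates
$$\lambda-\mathbb E[A^+]\mathbf e_h+\epsilon\,d(t)/\|d(t)\|,$$
omitting the last term if $d(t)=0$. At time $t+1$ add the jump $A^+(t)\mathbf e_h$. This defines an $\epsilon$-trajectory on every bounded interval.

The unbounded parts of the arrivals cancel, so $Z(t)=d(t+1)-d(t)$ is bounded by a constant. Queue lengths are integers and services are $0$ or $1$, so the actual service belongs to $\mathcal S(Q(t))$. Inequality (2) and the bounded speed of $q$ give
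$$\mathbb E\big[d(t)^TZ(t)\mid\text{past}\big]\le-\epsilon\|d(t)\|+C .$$
Moreover,
$$\|d+Z\|\le\|d\|+\frac{2d^TZ+\|Z\|^2}{2\|d\|}.$$
Thus $\|d(t)\|$ has bounded increments, and its drift is at most $-\epsilon/2$ whenever $\|d(t)\|\ge C/\epsilon$.

We finish with the drift argument of [8]. Take $\theta=c\epsilon$, with $c$ small. A second-order expansion of the exponential gives
$$\mathbb E\big[e^{\theta\|d(t+1)\|}\big]\le(1-\theta\epsilon/4)\,\mathbb E\big[e^{\theta\|d(t)\|}\big]+C .$$
Since $d(0)=0$, these expectations are bounded by $C\epsilon^{-2}$. Markov's inequality completes the proof. ∎
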